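\documentclass{ifacconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Nlo}{\underline{\mathcal{N}}}
\newcommand{\Nup}{\overline{\mathcal{N}}}
\newcommand{\sol}{{\rm sol}}

\begin{document}

\begin{frontmatter}

\title{The Limits of Metric Selection in Fast Dual Ascent for MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fast dual ascent for model predictive control (MPC) measures its steps
in a metric that is selected and factorized offline. Newton-type and
interior point methods select a new metric in every iteration. In this
paper, we determine how much this freedom is worth. We consider
box-constrained quadratic programs in $n$ variables, and all
deterministic methods that access the equality constraints by solving
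linear systems with arbitrary, adaptively chosen weight matrices. We
show that the worst-case number of solves needed for relative accuracy
$\varepsilon$ is
$\min\{n,\sqrt{n}\log(1+1/(\varepsilon\sqrt{n}))\}$, up to absolute
constants. Hence no rule for selecting the metric improves the order of
convergence of fast dual ascent during the first $\sqrt{n}$ iterations,
and none improves on the interior point rate after that. The bound is
attained by an algorithm that passes from fast dual ascent to path
following without recentering. The lower bound also applies to linear
programming, where it shows that the classical
$\sqrt{n}\log(1/\varepsilon)$ iteration count is optimal in this class
of methods, for every choice of barrier, neighborhood, and step-size.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The optimization problems in model predictive control (MPC) typically
have a separable quadratic cost with Hessian $H$, simple local
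constraints, and equality constraints $Ax=b$ that describe the
dynamics. Dualizing the equality constraints, as in \cite{Everett},
leaves subproblems that are cheap to solve, and the dual function can
be maximized by a fast gradient method, see \cite{GisAut}. In
\cite{Gis}, it was shown that the scalar step-size in this method can
be replaced by the inverse of any matrix $\mathbf{L}\succeq AH^{-1}A^T$,
called the metric. The parallel algorithm in that paper takes
$\mathbf{L}=AH^{-1}A^T$ and factorizes it offline. After $k$
iterations, its primal error is at most $2R/(k+1)$, where $R$ bounds
the $\mathbf{L}$-norm of a dual solution. It was also shown there that,
under mild conditions, no other fixed matrix gives a tighter global
quadratic bound on the dual function. Offline metric selection was
developed further in \cite{GisBoyd}.

This leaves open what can be gained by changing the metric online. Dual
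Newton methods, see \cite{Kozma,Frasch}, use $\mathbf{L}=AWA^T$, where
$W$ reflects the current active set. Interior point methods, see
\cite{Rao}, solve systems of the same form, with $W$ given by a
barrier. Operator splitting methods can learn their scaling while they
run, see \cite{Zhang}. For problems with $n$ variables, the interior
point theory of \cite{Renegar,NesNem} gives accuracy $\varepsilon$
after $O(\sqrt{n}\log(n/\varepsilon))$ such solves, whereas fast dual
ascent needs $O(1/\varepsilon)$. A better rule for choosing $W$ might
conceivably improve on both.

The main result of this paper is that the optimal number of solves is
\begin{equation}
\Theta\left(\min\left\{n,\;
\sqrt{n}\log\left(1+\frac{1}{\varepsilon\sqrt{n}}\right)\right\}\right).
\label{eq:main}
\end{equation}
The matrices $W$ may be dense and arbitrarily ill-conditioned, they may
depend in any way on the earlier results, and all computations between
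the solves are free. For $\varepsilon\geq1/\sqrt{n}$, the bound
\eqref{eq:main} is of order $1/\varepsilon$. In this range, the
algorithm in \cite{Gis}, with its single factorization, is optimal also
among methods that refactorize in every step. For
$e^{-\sqrt{n}}\leq\varepsilon\leq1/n$, the bound is of order
$\sqrt{n}\log(1/\varepsilon)$. The same lower bound holds for deciding
feasibility of a linear program.

Earlier lower bounds are of two kinds. The first kind allows any method
but restricts its access to the problem. In \cite{Nemirovsky,Ouyang},
the matrix is accessed through products with vectors, which excludes
Newton steps. In \cite{Arjevani}, Newton steps are allowed, but the
difficulty lies in an unknown, non-separable cost function. In the
decomposable model of \cite{Dong}, the local costs are likewise unknown
while the coupling is known. In the present paper, the cost and the
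inequality constraints are explicit.

The second kind concerns interior point methods. A bound of order
$n^{1/3}$ for a class of long-step primal-dual methods is given in
\cite{ToddYe}. Bounds close to $\sqrt{n}$ for methods that follow the
central path are given in \cite{Deza,Mut}, and short-step primal-dual
methods are treated in \cite{NesTodd}. The examples in \cite{ABGJ,AGV}
show that broad classes of path-following methods are not strongly
polynomial. These results restrict the steps or the region in which the
iterates lie. To our knowledge, no matching lower bound was known that
assumes only the form of the linear systems. Our proof uses a resisting
oracle, as in \cite{Nemirovsky}. The usual construction hides
information by rotations, which do not preserve box constraints. We
show instead that every solve can be answered at the expense of four
unused coordinates.

For the matching upper bound, we combine known tools: smoothing of the
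dual function by a barrier, see \cite{Necoara}, a proximal term
proportional to the barrier parameter, see \cite{Gondzio}, and the
small-gradient method of \cite{Kim}. The additional step is to choose
the proximal center so that the last gradient iterate lies exactly on
the path to be followed. This removes a factor $\log n$ near
$\varepsilon=1/\sqrt{n}$.

The lower bound is an oracle bound for deterministic methods, and its
hard instances are in general dense. It does not cover randomized
methods, or methods that inspect the entries of $A$.

\section{Preliminaries and Notation}

\subsection{Notation}

The symbol $\|\cdot\|$ stands for the Euclidean norm, $\|\cdot\|_F$ for
the Frobenius norm, and $\|x\|_H^2=x^THx$. We write $W\succ0$ if $W$ is
symmetric and positive definite. The unit vectors are $e_i$, and
$\R^J$ is the space of vectors indexed by the set $J$. The non-negative
orthant is $\R_+^n$, and $I_{\cX}$ is the indicator function of $\cX$.
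Logarithms are natural, and all arithmetic is exact.

\subsection{Preliminaries}

The following known results are needed for the upper bound only. The
first combines the fast gradient method with the method OGM-G of
\cite{Kim}, as proposed in \cite{NGGD}.

\begin{prop}
Let $\psi$ be a convex function on a Euclidean space, with an
$L$-Lipschitz gradient and a minimizer of norm at most $R_0$. Then
$k_0$ fast gradient steps from the origin give a point with
suboptimality $\Delta\leq2LR_0^2/k_0^2$. A further $k_0$ steps of OGM-G
give a point $u$ with $\|\nabla\psi(u)\|^2\leq4L\Delta/k_0^2$, so that
\begin{equation*}
\|\nabla\psi(u)\|\leq3LR_0/k_0^2.
\end{equation*}
Each step evaluates one gradient, and the iterates are linear
combinations of the evaluated gradients.
\label{prp:grad}
\end{prop}

Let $\cX\subseteq\R^n$ be a box with non-empty interior. Its barrier
$B$ is the sum of the terms $-\log({\rm slack})$ over all finite
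bounds. Each scalar component satisfies $B_i'(x_i)^2\leq B_i''(x_i)$
and $B_i'(x_i)(y_i-x_i)\leq1$. Therefore
\begin{equation}
\nabla B(x)\nabla B(x)^T\preceq n\nabla^2B(x),\quad
\langle\nabla B(x),y-x\rangle\leq n
\label{eq:barrier}
\end{equation}
for all $x\in{\rm int}\,\cX$ and $y\in\cX$. The next result is a
special case of \cite[Theorems 4.1.13 and 4.1.14]{NesBook}.

\begin{prop}
Let $\Psi$ be the sum of $B$ and a strongly convex quadratic function,
and let $x_\Psi$ be its minimizer. Assume that the Newton decrement
$\delta=\|\nabla\Psi(x)\|_{\nabla^2\Psi(x)^{-1}}$ is less than one.
Then
\begin{equation*}
\|x-x_\Psi\|_{\nabla^2\Psi(x)}\leq\delta/(1-\delta),
\end{equation*}
and a full Newton step from $x$ gives a point in ${\rm int}\,\cX$ with
decrement at most $\delta^2/(1-\delta)^2$.
\label{prp:newton}
\end{prop}

\section{Problem formulation}

The problems studied in this paper are
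\begin{equation}
\begin{tabular}[t]{ll}
minimize & $\tfrac12x^THx+\zeta^Tx+I_{\cX}(x)$\\
subject to & $Ax=b$
\end{tabular}
\label{eq:prob}
\end{equation}
where $x\in\R^n$ and $A\in\R^{m\times n}$. The dual function is
\begin{equation*}
d(\lambda)=\min_{x\in\cX}
\left\{\tfrac12x^THx+\zeta^Tx+\lambda^T(Ax-b)\right\}.
\end{equation*}
The minimizer $x^\star(\lambda)$ depends on $\lambda$ only through the
\emph{price vector} $u=-A^T\lambda$.

\begin{assum}~
\begin{enumerate}[(a)]
\item $H\succ0$ is diagonal, and $\cX$ is a closed, possibly unbounded,
box with non-empty interior.
\item The rows of $A$ are linearly independent.
\item $d$ has a maximizer $\lambda^\star$ with
$\|\lambda^\star\|_{AH^{-1}A^T}\leq R$, where $R>0$.
\end{enumerate}
\label{ass:main}
\end{assum}

The solution to \eqref{eq:prob} is then
$x^\star=x^\star(\lambda^\star)$. We let $\cA=\{x~|~Ax=b\}$, and we let
$\cN$ be the null space of $A$.

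\begin{defn}
A \emph{solve} takes a matrix $W\succ0$ and a vector $z\in\R^n$, and
returns
\begin{equation*}
\sol(W,z)=A^T(AWA^T)^{-1}(b-Az).
\end{equation*}
A \emph{method} is a deterministic procedure that is given $m$, $H$,
$\zeta$, $\cX$, and $R$, performs a number of solves, and returns a
point $\hat x\in\R^n$. Each pair $(W,z)$, as well as $\hat x$, may be
any function of the given data and the earlier answers.
\label{def:method}
\end{defn}

The answer $u=\sol(W,z)$ is the unique vector that satisfies
\begin{equation}
u\perp\cN,\qquad z+Wu\in\cA.
\label{eq:char}
\end{equation}

\begin{rem}
The dual step $\lambda^+=\lambda+\mathbf{L}^{-1}(Az-b)$ with
$\mathbf{L}=AWA^T$ adds $\sol(W,z)$ to the price vector. Also,
$z+W\sol(W,z)$ minimizes $\|x-z\|_{W^{-1}}$ over $\cA$. One solve can
therefore minimize any strongly convex quadratic function subject to
$Ax=b$. A right-hand side $tb-Az$ with $t\in\R$ costs at most two
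solves. This covers regularized dual Newton steps, predictor and
corrector steps of interior point methods, and ADMM steps that split
between $\cA$ and $\cX$.
\end{rem}

Let $K(n,\varepsilon)$ be the least $k$ for which some method, using at
most $k$ solves, guarantees
\begin{equation*}
\|\hat x-x^\star\|_H\leq\varepsilon R
\end{equation*}
for all problems in $n$ variables that satisfy
Assumption~\ref{ass:main}.

The parallel algorithm in \cite{Gis} uses one solve with $W=H^{-1}$ per
iteration. When started at zero, it satisfies
$d(\lambda^\star)-d(\lambda^k)\leq2R^2/(k+1)^2$. Strong convexity of
the Lagrangian gives
\begin{equation}
\tfrac12\|x^\star(\lambda)-x^\star\|_H^2\leq d(\lambda^\star)-d(\lambda)
\label{eq:gap}
\end{equation}
for all $\lambda$, and hence
\begin{equation}
K(n,\varepsilon)\leq2/\varepsilon.
\label{eq:fda}
\end{equation}
The next three sections prove that $K(n,\varepsilon)$ is given by
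\eqref{eq:main}.

\section{Lower complexity bound}

In this section, $H=I$, $\zeta=0$, $\cX=\R_+^n$, and $n\geq160000$. We
fix a point $x^0$ and answer the solves of a given method while the
subspace $\cN$ in $\cA=x^0+\cN$ is still undecided. By
\eqref{eq:char}, an answer $u$ is correct if
\begin{equation}
u\perp\cN,\qquad Wu+c\in\cN,\qquad c:=z-x^0.
\label{eq:correct}
\end{equation}
Each answer thus commits us to one vector in $\cN^\perp$ and one in
$\cN$. If such a vector has a large positive and a large negative
entry, then any non-negative vector can be made orthogonal to it by a
moderate increase of one coordinate. The first lemma shows that answers
with this property always exist.

\begin{lem}
Let $|J|\geq80000$, and let $J_0\subseteq J$ satisfy $|J_0|\leq|J|/4$.
Let $W\succ0$ act on $\R^J$, and let $c\in\R^J$ be non-zero. Then there
are non-zero $\xi,\eta\in\R^J$ with
\begin{equation*}
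\xi=W\eta+c,\qquad\langle\xi,\eta\rangle=0,
\end{equation*}
and distinct indices $i_+,i_-,j_+,j_-\in J\setminus J_0$ with
\begin{equation}
\pm\xi_{i_\pm}\geq\|\xi\|/16,\qquad
\pm\eta_{j_\pm}\geq\|\eta\|/16.
\label{eq:spikes}
\end{equation}
\label{lem:spikes}
\end{lem}
\begin{pf}
For $\sigma>0$, let $G=\sigma(\sigma I+W)^{-1}$, so that
$0\prec G\prec I$. The trace of $G$ increases continuously from $0$ to
$|J|$ with $\sigma$. We choose $\sigma$ such that it equals $|J|/2$.
By Markov's inequality, at least $|J|/3$ indices satisfy
$G_{ii}\leq3/4$, and at least $|J|/3$ satisfy $G_{ii}\geq1/4$. Let
$g=Gc\neq0$.

Select $i_+,i_-$ from the first group and $j_+,j_-$ from the second,
one at a time. In each selection, exclude $J_0$, all $i$ with
$|g_i|>\|g\|/40$, and, for every index $l$ already selected, $l$ itself
and all $i$ with $|G_{il}|>1/40$. Since $\|Ge_l\|\leq1$, this excludes
at most $|J|/4+4\cdot1600+3<|J|/3$ indices, so the selection is
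possible.

We now use the parametrization of \cite{Minty}. Let
$w=e_{i_+}-e_{i_-}+e_{j_+}-e_{j_-}$, and for $t\geq0$ define
\begin{equation*}
\sigma\eta=tGw-g,\qquad\xi=t(I-G)w+g.
\end{equation*}
The identity $WG=\sigma(I-G)$ gives $\xi=W\eta+c$. The product
$\langle\xi,\sigma\eta\rangle$ is quadratic in $t$. Its value at zero
is $-\|g\|^2<0$, and its leading coefficient is $w^TG(I-G)w>0$. We fix
$t>0$ such that it vanishes. Then
\begin{equation*}
\|\xi-\sigma\eta\|=\|\xi+\sigma\eta\|=\|tw\|=2t,
\end{equation*}
and both $\|\xi\|$ and $\|\sigma\eta\|$ are at most $2t$. From
$2g=\xi-\sigma\eta-t(I-2G)w$, we also get $\|g\|\leq2t$. The choice of
indices now gives
\begin{equation*}
\pm\xi_{i_\pm}\geq\frac t4-\frac{3t}{40}-\frac{\|g\|}{40}\geq\frac t8,
\end{equation*}
and in the same way $\pm\sigma\eta_{j_\pm}\geq t/8$. This proves
\eqref{eq:spikes}.
\end{pf}

The commitments made so far are recorded as follows.

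\begin{defn}
A \emph{configuration} consists of a partition $(J,S,T)$ of
$\{1,\ldots,n\}$ with $1\in J$, matrices $E,F\in\R^{n\times J}$, and a
subspace $\Nlo\subseteq\R^n$ with $F^T\Nlo=\{0\}$. The columns of the
matrices are
\begin{equation*}
Ee_l=e_l+\widetilde Ee_l,\qquad Fe_l=e_l+\widetilde Fe_l,
\qquad l\in J,
\end{equation*}
where $\widetilde Ee_l\geq0$ is supported on $T$, and
$\widetilde Fe_l\geq0$ is supported on $S$. We define
\begin{equation*}
\Nup=\Nlo+{\rm range}\,E,\qquad
\phi=\|\widetilde E\|_F^2+\|\widetilde F\|_F^2.
\end{equation*}
\end{defn}

The supports imply that $F^TE=I$, and that $E$ and $F$ have operator
norms at most $\sqrt{1+\phi}$. In particular,
$\dim\Nup=\dim\Nlo+|J|$. The subspaces that remain possible are those
with $\Nlo\subseteq\cN\subseteq\Nup$. The next lemma shows that any
solve can be answered with a small increase of $\phi$.

\begin{lem}
Consider a configuration with $|J|\geq n/2$, and let $W\succ0$ and
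$c\in\R^n$. Then there are a vector $u$ and a configuration, marked by
primes, such that $\Nlo\subseteq\Nlo'$, $\Nup'\subseteq\Nup$, and
\begin{equation}
u\perp\Nup',\qquad Wu+c\in\Nlo'.
\label{eq:answer}
\end{equation}
Either the configuration is unchanged, or the following hold, in which
case we call the step an \emph{elimination}.
\begin{enumerate}[(i)]
\item Two indices $i_+,i_-$ move from $J$ to $S$, two others move from
$J$ to $T$, and
\begin{equation*}
\phi'\leq(1+91/\sqrt n)^2\phi+512.
\end{equation*}
\item $\Nlo'=\Nlo+\R p$, where $p\notin\Nlo$ vanishes on $S$ and
$\|p\|^2\leq1+\phi$.
\item There are vectors $y^+,y^-\geq0$, supported on $S'$ and
orthogonal to $\Nlo$, such that
\begin{equation*}
\pm\langle y^\pm,p\rangle\geq1/16,\qquad
\|y^\pm-e_{i_\pm}\|\leq4\sqrt{\phi/n}.
\end{equation*}
\end{enumerate}
\label{lem:step}
\end{lem}
\begin{pf}
We first reduce the solve to one on $\R^J$. For $\eta\in\R^J$, let
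$u(\eta)$ minimize $\tfrac12u^TWu+c^Tu$ over $F\eta+\Nup^\perp$. By
optimality, $v(\eta):=Wu(\eta)+c$ belongs to $\Nup$. Since $E^Tu=\eta$
for all feasible $u$, the optimal value is a strictly convex quadratic
function of $\eta$. Its gradient is $\xi(\eta):=F^Tv(\eta)$. Thus
\begin{equation*}
\xi(\eta)=\widehat W\eta+\hat c
\end{equation*}
for some $\widehat W\succ0$ and $\hat c\in\R^J$. From $F^TE=I$ and
$F^T\Nlo=\{0\}$, we obtain
\begin{equation}
v(\eta)\in E\xi(\eta)+\Nlo.
\label{eq:lift}
\end{equation}
If $\hat c=0$, then $u(0)$ satisfies \eqref{eq:answer} with the
configuration unchanged.

Suppose that $\hat c\neq0$. Let $J_0$ consist of the index $1$ and all
$l\in J$ with
\begin{equation*}
\|\widetilde Ee_l\|^2+\|\widetilde Fe_l\|^2>16\phi/n.
\end{equation*}
Then $|J_0|\leq1+n/16\leq|J|/4$. Apply Lemma~\ref{lem:spikes} to
$\widehat W$ and $\hat c$ to get $\xi$, $\eta$, $i_\pm$, and $j_\pm$.
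Move $i_\pm$ to $S$ and $j_\pm$ to $T$. By \eqref{eq:spikes}, for every
$l\in J'$ there are $j(l)\in\{j_+,j_-\}$, $i(l)\in\{i_+,i_-\}$, and
$\alpha_l,\beta_l\geq0$ with
\begin{equation}
\eta_l+\alpha_l\eta_{j(l)}=0,\qquad\xi_l+\beta_l\xi_{i(l)}=0.
\label{eq:cancel}
\end{equation}
They satisfy $\alpha_l\leq16|\eta_l|/\|\eta\|$ and
$\beta_l\leq16|\xi_l|/\|\xi\|$, so
$\sum_l(\alpha_l^2+\beta_l^2)\leq512$. Define
\begin{align*}
E'e_l&=E(e_l+\alpha_le_{j(l)}),&p&=E\xi/\|\xi\|,\\
F'e_l&=F(e_l+\beta_le_{i(l)}),&\Nlo'&=\Nlo+\R p.
\end{align*}
The new columns have the required signs and supports. Further, $F'^T$
vanishes on $\Nlo$, and $F'^Tp=0$ by \eqref{eq:cancel}. This is
therefore a configuration, and $\Nup'\subseteq\Nup$.

Let $u=u(\eta)$. By \eqref{eq:lift}, $Wu+c\in\Nlo'$. The vector
$u-F\eta$ is orthogonal to $\Nup$. The vector $F\eta$ is orthogonal to
$\Nlo$, to $p$ since $\langle\xi,\eta\rangle=0$, and to the columns of
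$E'$ by \eqref{eq:cancel}. This proves \eqref{eq:answer}.

To prove (i), note that
\begin{align*}
\widetilde E'e_l&=
(\widetilde Ee_l+\alpha_l\widetilde Ee_{j(l)})+\alpha_le_{j(l)},\\
\widetilde F'e_l&=
(\widetilde Fe_l+\beta_l\widetilde Fe_{i(l)})+\beta_le_{i(l)},
\end{align*}
where, on each line, the two parts have disjoint supports. The last
parts contribute at most $512$ to $\phi'$. Since the four selected
indices lie outside $J_0$, the parts in parentheses have a joint
Frobenius norm of at most
\begin{equation*}
\sqrt\phi+\sqrt{512\cdot16\phi/n}\leq(1+91/\sqrt n)\sqrt\phi.
\end{equation*}
Claim (ii) follows from the form of $E$ and from $F^Tp\neq0$. Claim
(iii) holds with $y^\pm=Fe_{i_\pm}$, since
$\langle y^\pm,p\rangle=\xi_{i_\pm}/\|\xi\|$ and $i_\pm\notin J_0$.
\end{pf}

The lower bound follows by completing the last configuration to two
problems with distant solutions.

\begin{thm}
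Let $n\geq160000$, $1\leq k\leq n/8$, $3k+1\leq m\leq n-k-1$, and
$R>0$. For every method that uses at most $k$ solves, there is a
problem \eqref{eq:prob} with $H=I$, $\zeta=0$, and $\cX=\R_+^n$ that
satisfies Assumption~\ref{ass:main} and for which
\begin{equation}
\|\hat x-x^\star\|\geq\frac{R}{6156\,k}\,e^{-204k/\sqrt n}.
\label{eq:lower}
\end{equation}
\label{thm:lower}
\end{thm}
\begin{pf}
Define positive numbers $\Phi$ and $\kappa$ by
\begin{equation}
\Phi^2=513\,k\,e^{182k/\sqrt n},\qquad
\kappa=\frac{R}{6\Phi^3}e^{-22k/\sqrt n},
\label{eq:Phi}
\end{equation}
and let $x^0=-\kappa e_1$. Start from the configuration with
$J=\{1,\ldots,n\}$, $E=F=I$, and $\Nlo=\{0\}$. Answer each solve by
Lemma~\ref{lem:step} with $c=z-x^0$. This is possible since
$|J|\geq n-4k\geq n/2$ throughout. By (i), $1+\phi\leq\Phi^2$ at all
times.

From now on, unprimed symbols refer to the last configuration. By
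\eqref{eq:correct} and \eqref{eq:answer}, all answers are correct for
$\cA=x^0+\cN$ whenever $\Nlo\subseteq\cN\subseteq\Nup$. Each
elimination raises $\dim\Nlo$ by one and lowers $|J|$ by four, so
\begin{equation}
\dim\Nlo\leq k,\qquad\dim\Nup\geq n-3k.
\label{eq:dims}
\end{equation}
Let $p_q$ and $y_q^\pm$ be the vectors from elimination number $q$. The
vectors $p_q$ span $\Nlo$, and
\begin{equation}
\langle y_q^\pm,p_{q'}\rangle=0,\qquad q'\neq q.
\label{eq:biorth}
\end{equation}
For $q'<q$, this is part of (iii). For $q'>q$, it holds since $p_{q'}$
vanishes on the support of $y_q^\pm$, by (ii).

Fix $l\in J\setminus\{1\}$. For $\theta\in\{0,\Phi\}$, let
\begin{equation*}
x=\widetilde Ee_1+\theta Ee_l/\|Ee_l\|.
\end{equation*}
This vector is non-negative, is supported on $T\cup\{l\}$, and has norm
at most $2\Phi$. Also, $x+e_1\in{\rm range}\,E$. By (ii) and (iii), we
can choose $y_q\in\{y_q^+,y_q^-\}$ and $0\leq\tau_q\leq32\Phi^2$ such
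that $\tau_q\langle y_q,p_q\rangle=\langle x,p_q\rangle$. Let
\begin{equation*}
s=\|x\|^2Fe_1+\sum_q\tau_qy_q,\qquad u=x-s.
\end{equation*}
The vector $s$ is non-negative and is supported on $S\cup\{1\}$, with
$s_1=\|x\|^2$. Since $x$ and $s$ have disjoint supports, $x$ is the
projection of $u$ onto $\R_+^n$, and
\begin{equation*}
\langle u,x+e_1\rangle=\|x\|^2-s_1=0.
\end{equation*}
Moreover, $u\perp\Nlo$ by \eqref{eq:biorth} and $F^T\Nlo=\{0\}$. In
view of \eqref{eq:dims}, there is thus a subspace $\cN$ of dimension
$n-m$ with
\begin{equation*}
\Nlo+\R(x+e_1)\subseteq\cN\subseteq\Nup\cap u^\perp.
\end{equation*}
Let the rows of $A$ be a basis of $\cN^\perp$, and let $b=Ax^0$. Then
$\kappa u=-A^T\lambda^\star$ for some $\lambda^\star$, and
\begin{equation*}
x^\star(\lambda^\star)=\kappa x=x^0+\kappa(x+e_1)\in\cA.
\end{equation*}
Hence $\lambda^\star$ is dual optimal, and $x^\star=\kappa x$.

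It remains to bound $\|\lambda^\star\|_{AA^T}=\kappa\|u\|$. By (iii),
the vectors $y_q$ are within $4\Phi/\sqrt n$ of distinct coordinate
vectors. Using $\Phi\geq22\sqrt k$, we get
\begin{align*}
\|u\|&\leq2\Phi+4\Phi^3+32\Phi^2\left(\sqrt k+4k\Phi/\sqrt n\right)\\
&\leq\Phi^3\left(6+128k/\sqrt n\right)\leq6\Phi^3e^{22k/\sqrt n}.
\end{align*}
Thus $\kappa\|u\|\leq R$, and Assumption~\ref{ass:main} holds for both
values of $\theta$. The method receives the same answers on the two
problems and returns the same $\hat x$. The two solutions are at
distance $\kappa\Phi$, so one of the errors is at least
$\kappa\Phi/2$. By \eqref{eq:Phi}, this is the right-hand side of
\eqref{eq:lower}.
\end{pf}

By \eqref{eq:gap}, a method that returns a price vector has a
worst-case dual suboptimality of order at least $R^2/k^2$ when
$k\leq\sqrt n$. The construction also applies to linear programming.

\begin{cor}
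Let $n$, $k$, and $m$ be as in Theorem~\ref{thm:lower}, and let
$0<\varepsilon\leq e^{-182k/\sqrt n}/(513k)$. No deterministic
procedure with at most $k$ solves can always distinguish the following
cases.
\begin{enumerate}[(a)]
\item The system $Ax=b$, $x\geq0$ has a solution with $\|x\|\leq1$.
\item The distance between $\cA$ and $\R_+^n$ is at least
$\varepsilon$.
\end{enumerate}
\label{cor:lp}
\end{cor}
\begin{pf}
Answer the solves as above, with $x^0=-e_1/\Phi$. If
$\Nlo+\R Ee_1\subseteq\cN\subseteq\Nup$, then
$\widetilde Ee_1/\Phi\in\cA$, and (a) holds. If
$\Nlo\subseteq\cN\subseteq\Nup\cap(Fe_1)^\perp$, then
$\langle Fe_1,x\rangle$ equals $-1/\Phi$ on $\cA$ and is non-negative
on $\R_+^n$. The distance between these sets is then at least
$\Phi^{-2}\geq\varepsilon$, and (b) holds. By \eqref{eq:dims}, both
choices are possible with $\dim\cN=n-m$.
\end{pf}

For $e^{-\sqrt n}\leq\varepsilon\leq1/n$, this gives a lower bound of
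order $\sqrt n\log(1/\varepsilon)$, which is the classical upper bound
for path-following methods. Theorem~\ref{thm:lower} and
Corollary~\ref{cor:lp} extend to the following two richer forms of
access.

\begin{rem}
The method may also request products $Az-b$ and $A^T\lambda$, each
counted as a solve. To see this, we build $A^T$ as an isometry $Q$,
defined on a growing subspace of $\R^m$ and with range in
$\Nup^\perp$. For $Az-b$, answer the solve $(I,z)$ by $u$, extend $Q$
so that its range contains $u$, and return $-Q^{-1}u$. For
$A^T\lambda$, perform an elimination with arbitrary $\widehat W\succ0$
and $\hat c\neq0$. This enlarges $\Nup^\perp$, so $Q$ can be extended
to $\lambda$, and we return $Q\lambda$. The domain of $Q$ has dimension
at most $k<m$. At the end, extend $Q$ to an isometry from $\R^m$ onto
$\cN^\perp$. The hard problems then satisfy $AH^{-1}A^T=I$.
\end{rem}

\begin{rem}
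Singular weights $W\succeq0$, as in active set steps, may be allowed.
The convention is that the solver may report singularity, or return any
solution to \eqref{eq:char}, when $AWA^T$ is singular. Apply
Lemma~\ref{lem:step} to $W+tI$, with answer $u_t$, and let
$t\downarrow0$. Along a subsequence, either the configuration is
unchanged, or the same four indices are used and $\xi/\|\xi\|$ and
$\eta/\|\eta\|$ converge. In the second case, the new configurations
converge to one that satisfies (i)--(iii). If $u_t$ has a limit point
along this subsequence, that point satisfies \eqref{eq:answer}.
Otherwise, a limit point $u$ of $u_t/\|u_t\|$ satisfies
$u\perp\Nup'$ and $Wu\in\Nlo'$. Then $u^TWu=0$, so $AWA^T$ is singular
for all remaining problems, and we report this.
\end{rem}

\section{Variable metric algorithm}

In this section, we present an algorithm that attains the lower bound
when $\varepsilon<1/\sqrt n$. The change of variables
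$x\mapsto H^{1/2}x+H^{-1/2}\zeta$ maps boxes to boxes and solves to
solves, so we assume that $H=I$ and $\zeta=0$. Then
$u^\star=-A^T\lambda^\star$ has norm at most $R$, and $x^\star$ is its
projection onto $\cX$. Let $P$ be the orthogonal projector onto
$\cN^\perp$, and define the residual
\begin{equation*}
r(x)=P(x-x^\star)=-\sol(I,x).
\end{equation*}
For $\rho>0$ and $\bar u\in\cN^\perp$, let $\mu=\rho R^2/n$ and
\begin{equation*}
\Psi_\rho(x)=\frac1\mu\left(\frac12\|x\|^2-\langle\bar u,x\rangle
+\frac{\|r(x)\|^2}{2\rho}\right)+B(x).
\end{equation*}
The minimizer $x_\rho$ of $\Psi_\rho$ is characterized by
\begin{equation}
x_\rho+\mu\nabla B(x_\rho)=\bar u-r(x_\rho)/\rho.
\label{eq:path}
\end{equation}
The following lemma shows that any $\bar u$ of norm at most $R$ gives
a useful path.

\begin{lem}
Suppose that Assumption~\ref{ass:main} holds. Then
\begin{equation*}
\|x_\rho-x^\star\|^2+\frac{\|r(x_\rho)\|^2}{2\rho}
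\leq\rho R^2+\frac\rho2\|\bar u-u^\star\|^2.
\end{equation*}
\label{lem:path}
\end{lem}
\begin{pf}
Let $r=r(x_\rho)$, and let $u\in\cN^\perp$ be the common value in
\eqref{eq:path}. The projection property gives
$\langle x_\rho-x^\star,u^\star-x^\star\rangle\leq0$. Together with
\eqref{eq:barrier}, this implies
\begin{align*}
\|x_\rho-x^\star\|^2-n\mu
&\leq\langle x_\rho-x^\star,u-u^\star\rangle\\
&=\langle r,\bar u-u^\star\rangle-\|r\|^2/\rho\\
&\leq\tfrac\rho2\|\bar u-u^\star\|^2-\|r\|^2/(2\rho).
\end{align*}
Since $n\mu=\rho R^2$, the claim follows.
\end{pf}

The algorithm enters the path at $\rho_0=1/n$, where $\mu_0=R^2/n^2$.
For $u\in\cN^\perp$, define the smoothed negative dual function
\begin{equation*}
\psi(u)=\max_x\left\{\langle u,r(x)\rangle-\tfrac12\|x\|^2
-\mu_0B(x)\right\}+\tfrac{\rho_0}2\|u\|^2.
\end{equation*}
The maximizer $y(u)$ solves $y+\mu_0\nabla B(y)=u$, which consists of
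$n$ scalar equations. The gradient of $\psi$ on $\cN^\perp$ is
$r(y(u))+\rho_0u$. It is $2$-Lipschitz and costs one solve with the
fixed metric.

\medskip
\hrule
\smallskip
\begin{alg}~\\\noindent{\bf Fast dual ascent with a path-following phase}
\smallskip\hrule\smallskip
\noindent Set: $k_0=\lceil4\sqrt n\rceil$, $\gamma=1/(30\sqrt n)$
\begin{enumerate}
\item Apply the $2k_0$ steps in Proposition~\ref{prp:grad} to $\psi$,
and call the result $u^0$
\item Let $\bar u=\nabla\psi(u^0)/\rho_0$ and $x^0=y(u^0)$
\end{enumerate}
{\bf For} $j\geq1$
\begin{itemize}
\item[] $\rho_j=\rho_{j-1}/(1+\gamma)$, \quad $\mu_j=\rho_jR^2/n$
\item[] $D_j=\left(I+\mu_j\nabla^2B(x^{j-1})\right)^{-1}$
\item[] $z^j=x^{j-1}+D_j\left(\bar u-x^{j-1}-\mu_j\nabla B(x^{j-1})\right)$
\item[] $x^j=z^j+D_j\,\sol(D_j+\rho_jI,\,z^j)$
\end{itemize}
\smallskip\hrule
\label{alg:main}
\end{alg}
\medskip

\begin{prop}
Suppose that Assumption~\ref{ass:main} holds.
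Algorithm~\ref{alg:main} computes $x^j$ using $2k_0+1+j$ solves, all
with diagonal weights, and
\begin{equation*}
\|x^j-x^\star\|\leq\frac{2R}{\sqrt n}(1+\gamma)^{-j/2},\qquad j\geq0.
\end{equation*}
\label{prp:upper}
\end{prop}
\begin{pf}
If $\tilde u$ minimizes $\psi$, then $y(\tilde u)$ satisfies
\eqref{eq:path} with $\rho=\rho_0$ and $\bar u=0$, and
$\tilde u=-r(y(\tilde u))/\rho_0$. Lemma~\ref{lem:path} gives
$\|\tilde u\|\leq\sqrt3R$. By Proposition~\ref{prp:grad}, the center
$\bar u$ selected in the algorithm therefore satisfies
\begin{equation*}
\|\bar u\|\leq6\sqrt3\,nR/k_0^2\leq R.
\end{equation*}
Its definition also gives $u^0=\bar u-r(x^0)/\rho_0$. By
\eqref{eq:path}, $x^0=x_{\rho_0}$ holds exactly. For this center,
Lemma~\ref{lem:path} yields
\begin{equation}
\|x_\rho-x^\star\|\leq\sqrt{3\rho}\,R,\qquad
\|r(x_\rho)\|\leq\sqrt6\,\rho R.
\label{eq:onpath}
\end{equation}

Next, let $v$ be the answer to the solve in iteration $j$. By
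\eqref{eq:char}, $v\in\cN^\perp$ and $x^j+\rho_jv\in\cA$, so
$v=-r(x^j)/\rho_j$. Substituting this in $x^j=z^j+D_jv$ gives
\eqref{eq:path} at $\rho_j$, with $\nabla B$ linearized at $x^{j-1}$.
Hence $x^j$ is the Newton iterate for $\Psi_{\rho_j}$ from $x^{j-1}$.

We show by induction that $x^j$ has decrement at most $1/9$ for
$\Psi_{\rho_j}$. For $j=0$, the decrement is zero. Suppose that the
claim holds for a pair $(x,\rho)$. We have
\begin{equation}
\nabla^2\Psi_\rho(x)=\frac{n}{\rho R^2}I+\frac{n}{\rho^2R^2}P
+\nabla^2B(x).
\label{eq:hess}
\end{equation}
By Proposition~\ref{prp:newton}, $x$ is within $1/8$ of $x_\rho$ in the
norm of this matrix. With \eqref{eq:onpath}, we get
\begin{equation}
\|x-x^\star\|\leq2\sqrt\rho\,R,\qquad\|r(x)\|\leq3\rho R.
\label{eq:nearpath}
\end{equation}
For $\rho'=\rho/(1+\gamma)$, the gradients at $x$ satisfy
\begin{equation*}
\nabla\Psi_{\rho'}=(1+\gamma)\nabla\Psi_\rho-\gamma\nabla B
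+\gamma(1+\gamma)\frac{n}{\rho^2R^2}r(x).
\end{equation*}
We measure the three terms in the norm given by
$\nabla^2\Psi_{\rho'}(x)^{-1}$. The first is at most $(1+\gamma)/9$,
since \eqref{eq:hess} increases as $\rho$ decreases. The second is at
most $\gamma\sqrt n$ by \eqref{eq:barrier}. Since
$r(x)\in{\rm range}\,P$, the middle term of \eqref{eq:hess} at $\rho'$
shows that the third is at most
$\gamma\sqrt n\|r(x)\|/(\rho R)\leq3\gamma\sqrt n$. The decrement for
$\Psi_{\rho'}$ is thus at most $31/270+4/30<1/4$. By
Proposition~\ref{prp:newton}, the Newton step reduces it to at most
$1/9$. The error bound now follows from \eqref{eq:nearpath}.
\end{pf}

\section{Choosing the metric}

Combining the previous two sections gives the main result.

\begin{thm}
There are absolute constants $c_1,c_2>0$ such that, for all $n\geq1$
and $0<\varepsilon<1/2$,
\begin{equation*}
c_1\leq\frac{K(n,\varepsilon)}
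{\min\left\{n,\sqrt n\log\left(1+\frac1{\varepsilon\sqrt n}\right)\right\}}
\leq c_2.
\end{equation*}
The upper bound is attained with diagonal matrices $W$.
\label{thm:main}
\end{thm}
\begin{pf}
Let $\omega=1/(\varepsilon\sqrt n)$. If $\omega\leq1$, then
$\sqrt n\log(1+\omega)\geq(\log2)/\varepsilon$, and \eqref{eq:fda}
applies. If $\omega>1$, then Proposition~\ref{prp:upper} and
$\log(1+\gamma)\geq1/(31\sqrt n)$ give
\begin{equation*}
K(n,\varepsilon)\leq8\sqrt n+4+62\sqrt n\log(2\omega),
\end{equation*}
which is $O(\sqrt n\log(1+\omega))$. Also, $n+1$ solves determine the
affine map $\sol(H^{-1},\cdot)$ and its zero set $\cA$. This proves the
upper bound.

For the lower bound, let $k=K(n,\varepsilon)$. With $H=I$, $\zeta=0$,
$\cX=\R_+^n$, $A=e_1^T$, and $b\in\{0,R\}$, the solutions are at
distance $R$. Thus $k\geq1$, which settles the case $n<160000$. The
case $k>n/8$ is immediate. Otherwise, Theorem~\ref{thm:lower} with
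$m=3k+1$ gives, for $t=k/\sqrt n$,
\begin{equation*}
1+\omega\leq1+6156\,t\,e^{204t}\leq e^{6360t}.
\end{equation*}
Hence $k\geq\sqrt n\log(1+\omega)/6360$.
\end{pf}

Theorem~\ref{thm:main} shows that dense weights are no better than
diagonal ones, and that $W=H^{-1}$ suffices for
$\varepsilon\geq1/\sqrt n$. To see that this fixed choice does not
suffice at higher accuracy, we adapt the classical argument of
\cite{Nemirovsky}.

\begin{prop}
Let $k\geq1$ and $n\geq6k+2$. For every method that uses at most $k$
solves, all with $W=H^{-1}$, there is a problem that satisfies
Assumption~\ref{ass:main} and for which
$\|\hat x-x^\star\|_H\geq R/(11k)$.
\label{prp:static}
\end{prop}
\begin{pf}
Split the variables into two groups of size at least $3k+1$, and let
$H=I$. The first group is unconstrained with $\zeta_i=0$, and the
second is non-negative with $\zeta_i=R$. For a price vector of norm at
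most $R$, the Lagrangian minimizer equals the price in the first group
and is zero in the second.

Let $m=2k+1$. Take orthonormal vectors $v_1,\ldots,v_m$ supported on
the first group and $w_1,\ldots,w_m$ supported on the second, and let
$v_0=w_0=0$. Let $A$ have the mutually orthogonal rows
\begin{equation*}
a_i=v_i-w_i-v_{i-1}-w_{i-1},
\end{equation*}
and let $b=\kappa e_1$ with $\kappa=R/(2m^{3/2})$. The price vector
$\kappa\sum_i(m-i+1)a_i$ has norm at most $R$ and gives the feasible
point $x^\star=\kappa\sum_iv_i$. So Assumption~\ref{ass:main} holds.

Fix $v_1,w_1$ in advance. When solve number $t$ is made at $z^t$,
choose $v_{t+1},w_{t+1}$ orthogonal to $z^1,\ldots,z^t$. At the end,
choose the remaining vectors orthogonal to all queried points. Then
$\langle a_i,z^t\rangle=0$ for $i>t+1$, so answer $t$ depends only on
$a_1,\ldots,a_{t+1}$. Changing the signs of $v_{k+2},\ldots,v_m$
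preserves all answers and moves $x^\star$ by $2\kappa\sqrt k$. One of
the two errors is thus at least $\kappa\sqrt k\geq R/(11k)$.
\end{pf}

With the metric $AH^{-1}A^T$ alone, the optimal number of solves is
therefore $\Theta(\min\{n,1/\varepsilon\})$. At $\varepsilon=1/n$, for
example, online metric selection reduces it from order $n$ to order
$\sqrt n\log n$.

\begin{rem}
Corollary~\ref{cor:lp} with $n=m^2$ shows that a deterministic
procedure needs order $m$ solves already for some $\varepsilon$ of
order $1/m$. In contrast, the randomized method of \cite{LeeSidford}
solves linear programs using order $\sqrt m$ linear systems, up to
logarithmic factors. That guarantee thus has no deterministic
counterpart in the present model. We do not know whether randomization
improves \eqref{eq:main}.
\end{rem}

\section{Model predictive control}

MPC problems with linear dynamics, diagonal positive definite weights,
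and bounds on states and inputs have the form \eqref{eq:prob}. The
upper bound in Theorem~\ref{thm:main} applies to them for every horizon
and interconnection structure. Since the weights in
Algorithm~\ref{alg:main} are diagonal, all its metrics share the
structural sparsity pattern of $AH^{-1}A^T$, and the computations
between the solves separate over the subsystems.

The problems in Theorem~\ref{thm:lower} are themselves MPC problems.
Select $m$ linearly independent columns of $A$, and multiply the
equality constraints by the inverse of that submatrix. This changes
neither the solves nor the norm in Assumption~\ref{ass:main}(c). If the
selected variables are called $x(1)$ and the others $v(0)$, the problem
becomes
\begin{equation*}
\begin{tabular}[t]{ll}
minimize & $\tfrac12\|x(1)\|^2+\tfrac12\|v(0)\|^2$\\
subject to & $x(1)=\bar x+\Gamma v(0)$\\
& $x(1)\geq0,\quad v(0)\geq0$
\end{tabular}
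\end{equation*}
for some state $\bar x$ and input matrix $\Gamma$. Since
$\|u^\star\|\leq R$, upper bounds equal to $R$ can be added on all
variables without affecting $x^\star$ or the optimality of
$\lambda^\star$.

\begin{rem}
The matrix $\Gamma$ is in general dense, and the constants in
\eqref{eq:lower} are large. The lower bound therefore limits the
iteration certificates that can be stated in terms of $n$, $R$, and
$\varepsilon$. It does not predict the iteration count for a particular
sparse plant.
\end{rem}

\section{Conclusions}

We have determined, up to absolute constants, how many weighted linear
solves a deterministic method needs for box-constrained quadratic
programs. For the first $\sqrt n$ iterations, fast dual ascent with one
offline factorization has the optimal order of convergence. After that,
the best possible worst-case performance is to halve the error every
$\Theta(\sqrt n)$ iterations, until order $n$ solves reveal the whole
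problem. Diagonal weights achieve this. The lower bound uses no property
of the method other than the form of its linear systems, and it extends
to linear programming. The corresponding complexity for randomized
methods remains open.

\end{document}
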